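# On Identifying Almost All Graphs from Closed Walks and Heat Kernel Diagonals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many graph models describe each node by diagonal entries of functions of a graph matrix, such as its closed-walk counts or its heat kernel signature. These encodings discard the signs of all eigenvector entries, and they are known to confuse some graphs. We prove that they nevertheless identify almost all graphs, for both the adjacency matrix and the Laplacian. In particular, almost every graph is determined by its eigenvalues and node angles, with no information about pairs of nodes. The proof is unconditional and yields a polynomial-time algorithm that recovers the graph from the encodings. It follows that a model that sees only these encodings, and never an edge, is universal on almost all graphs. We also show that long walks are necessary: $n$ hops suffice on $n$ nodes, whereas $(1-\epsilon)\sqrt{n/\log_2 n}$ hops identify almost no graph.

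## 1 Introduction

A common way to give a neural network access to the structure of a graph is to precompute a vector for each node. Several such *structural encodings* are read from the diagonal of a function of a graph matrix. Examples are closed-walk counts (You et al., 2021), heat kernel diagonals (Sun et al., 2009; Rampášek et al., 2022) and graph angles (Lim et al., 2023). Unlike eigenvectors, they involve no choice of sign or basis.

This invariance has a cost. Even when the spectrum is simple, a diagonal encoding reveals only the squares of the eigenvector entries, so about $n^2$ signs are missing. On trees the loss is typical: almost every tree shares its eigenvalues and angles with a non-isomorphic tree (Cvetković, 1988).

Message passing also fails on some graphs, but the Weisfeiler-Lehman (WL) test identifies almost all of them (Babai et al., 1980). In this work, we ask whether diagonal encodings have the same guarantee. To our knowledge, this question was open. For the adjacency matrix, a positive answer would follow from either of two conjectures: that almost all graphs are determined by their spectrum, or that almost all graphs have an irreducible characteristic polynomial.

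We answer the question without either conjecture, by reducing modulo 2, where signs disappear. The difficulty is that the roots of the characteristic polynomial collide in pairs under this reduction. We show that, for all but a few of these pairs, the two roots belong to the same factor over the integers.

Our contributions are:

- Proving that the diagonals of the first $n$ powers of the adjacency matrix, or of the Laplacian, identify almost all graphs on $n$ nodes.
- Deducing that one heat kernel value per node suffices, and that edge-free models are universal on almost all graphs.
- Giving a polynomial-time algorithm that inverts the encodings on almost all graphs.
- Showing that identifying almost all graphs takes $\Omega(\sqrt{n/\log n})$ hops.

## 2 Related Works

**Expressive power of spectral encodings.** Lim et al. (2023) show that their basis-invariant networks can approximate graph angles. Zhang et al. (2024) and Gai et al. (2025) compare spectral invariant networks with the WL hierarchy, and Hordan et al. (2025) find graphs with simple spectrum on which these networks fail. These results concern the worst case. On compact manifolds with simple spectrum, Sun et al. (2009) prove that a homeomorphism preserving the heat kernel signature is an isometry. Their proof relies on continuity, which graphs do not offer.

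**Identifying almost all graphs.** Whether the spectrum identifies almost all graphs is a long-standing question (van Dam and Haemers, 2003). The positive results closest to ours use off-diagonal entries. The *row sums* of the powers of the adjacency matrix identify almost all graphs (O'Rourke and Touri, 2016; Liu and Siemons, 2022). Arvind et al. (2024) deduce the same for the spectral invariants of Fürer (2010). Their theorem is also phrased in terms of spectrum and angles, but it includes the angles between the projections of two *different* nodes, which we do not use.

For diagonal entries, Fuhlbrück et al. (2024) show that closed walks of length at most four distinguish the nodes of a random graph from one another. This labels a graph whose edges are known, but it does not determine the edges (see Proposition 3). Their identification result assumes that the graph is determined by its spectrum and has an irreducible characteristic polynomial.

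**Arithmetic of the characteristic polynomial.** Tutte (1979) proved that graphs with an irreducible characteristic polynomial are reconstructible. Our first lemma adapts his idea of extracting square roots from Jacobi's identity. The closest irreducibility theorem that we know of concerns random symmetric $\pm1$ matrices and assumes the extended Riemann hypothesis (Ferber et al., 2023). In place of irreducibility we use a congruence modulo 4 that comes from Dedekind's criterion. Congruences at the prime 2 also appear in the work of Wang (2017) on the generalized spectrum.

## 3 Background

### 3.1 Notations

Graphs are simple and undirected, with node set $[n]=\{1,\dots,n\}$ and no node features. We write $A$ for the adjacency matrix, $D$ for the degree matrix and $L=D-A$ for the Laplacian. Throughout, $M$ stands for either $A$ or $L$, and $M'$ for the same matrix of a second graph $G'$. A property holds for *almost all graphs* if a uniformly random graph on $[n]$ has it with probability tending to 1.

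### 3.2 Diagonal encodings

The *$K$-hop diagonal encoding* of a node $v$ is

$$s^K_v(G)=\big(M_{vv},(M^2)_{vv},\dots,(M^K)_{vv}\big).$$

For $M=A$, it lists the numbers of closed walks at $v$. An encoding *identifies* $G$ if every graph with the same multiset of node encodings is isomorphic to $G$. The competing graph is arbitrary and may depend on $G$.

Let $P_\lambda$ be the orthogonal projection onto the $\lambda$-eigenspace of $M$. Then

$$(M^k)_{vv}=\sum_\lambda \lambda^k (P_\lambda)_{vv},\qquad (e^{\tau M})_{vv}=\sum_\lambda e^{\tau\lambda}(P_\lambda)_{vv}. \tag{1}$$

For $M=A$, the numbers $\sqrt{(P_\lambda)_{vv}}$ are the *angles* of the graph (Cvetković et al., 1997). The number $(e^{A})_{vv}$ is the *subgraph centrality* of $v$, and $(e^{-L})_{vv}$ is its *heat kernel signature* at time 1.

### 3.3 Edge-free models

An *edge-free model* applies a set network (Zaheer et al., 2017) to the encodings. Its graph-level and node-level forms are

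$$Z_G=\rho\Big(\sum_u\psi(s^K_u)\Big),\qquad Z_v=\rho\Big(s^K_v,\sum_u\psi(s^K_u)\Big),$$

where $\psi$ and $\rho$ are ReLU multi-layer perceptrons.

## 4 Expressive Power on Almost All Graphs

Our main result, proved in Appendix B, is the following.

**Proposition 1.** *Let $M$ be the adjacency matrix or the Laplacian. Almost every graph $G$ on $n$ nodes has the following property. If $G'$ is any graph and $\pi$ is a bijection from the nodes of $G$ to those of $G'$ with $s^n_v(G)=s^n_{\pi(v)}(G')$ for all $v$, then $\pi$ is an isomorphism. In particular, the $n$-hop diagonal encoding identifies almost all graphs.*

By (1), almost all graphs are therefore determined by their eigenvalues and angles.

The proof has three steps. First, the encodings determine each entry of the adjugate of $xI-M$ up to sign, modulo each irreducible factor of the characteristic polynomial. Modulo 2 the signs vanish, and information is lost only where two of these factors acquire a common divisor. Second, a common divisor of degree $d$ forces $d$ parity conditions on edge counts in the graph. These conditions are unlikely to hold, so any graph with the same encodings differs from $G$ by a matrix of very small rank over $\mathbb F_2$. Third, this matrix must be zero or dense, and no dense change of small rank preserves the degrees of a random graph.

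The whole encoding can be replaced by one real number. This step uses the Lindemann–Weierstrass theorem in the manner of Ballini and Deniskin (2020).

**Corollary 1.** *For every nonzero real algebraic $\tau$, the scalar encoding $(e^{\tau M})_{vv}$ identifies almost all graphs. This includes subgraph centrality and the heat kernel signature at time 1.*

Proposition 1 applies to every bijection that preserves the encodings, so it also covers node-level tasks.

**Corollary 2.** *There is a set $\mathcal K_n$ containing almost all graphs such that every isomorphism-invariant real function of graphs, or of rooted graphs, is computed exactly on $\mathcal K_n$ by an edge-free model with $K=n$.*

Both corollaries are proved in Appendix C.

## 5 The Cost of Identification

We next show that the graph can be recovered efficiently. The algorithm is given in Appendix D.

**Proposition 2.** *There is a deterministic polynomial-time algorithm that, for almost all graphs $G$, returns $G$ when given the integer vectors $s^n_1(G),\dots,s^n_n(G)$.*

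In practice $K$ is much smaller than $n$, and then the conclusion of Proposition 1 reverses. To see this, we count the equivalence classes induced by the features, as Chen et al. (2020) do for precomputed walk features. The proof is in Appendix E.

**Proposition 3.** *Fix $0<\epsilon<1$ and let $K\le(1-\epsilon)\sqrt{n/\log_2 n}$. Almost every graph shares its $K$-hop diagonal encodings with at least $2^{\epsilon n^2/5}$ pairwise non-isomorphic graphs.*

The same count shows that any encoding that identifies almost all graphs needs $(1/2-o(1))n$ bits per node. Corollary 1 therefore cannot hold at fixed numerical precision.

## 6 Conclusions

Closed-walk counts and heat kernel diagonals lose no information on almost all graphs, and the integer encodings can be inverted in polynomial time. Short encodings, in contrast, identify almost no graph.

Three questions remain. The optimal number of hops lies between order $\sqrt{n/\log n}$ and $n$. Our proof uses the uniform distribution on graphs and does not cover other edge densities. It also does not cover the return probabilities of the walk $D^{-1}A$ (Dwivedi et al., 2022), because $D$ is typically singular modulo 2.

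## A Additional notations

We assume $n\ge 8$. All implied constants are absolute. A bar denotes reduction modulo 2.

**Vectors.** For $y,z\in\mathbb F_2^n$, we write $y\cdot z$ for the dot product and $y\circ z$ for the entrywise product. The all-ones vector is $\mathbf 1$, so $y\cdot y=\mathbf 1\cdot y$. A subspace $W$ is *isotropic* if $W\subseteq W^\perp$. In that case $\dim W\le n/2$ and $\mathbf 1\in W^\perp$.

An *$m$-frame* is a matrix $X\in\mathbb F_2^{n\times m}$ such that $X^\top X=0$ and the columns of $X$, together with $\mathbf 1$, are linearly independent. We put

$$\nu(m)=mn-m(m+1)/2.$$

**Matrices.** We define a space $\mathcal M$ of matrices over $\mathbb F_2$ and a subspace $U_0\subseteq\mathbb F_2^n$.

- If $M=A$, then $\mathcal M$ consists of the symmetric matrices with zero diagonal, and $U_0=\{0\}$.
- If $M=L$, then $\mathcal M$ consists of the symmetric matrices that annihilate $\mathbf 1$, and $U_0=\{0,\mathbf 1\}$.

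In both cases the off-diagonal entries of $\bar M$ are the edge indicators, and $G\mapsto\bar M$ is a bijection onto $\mathcal M$. For a random graph, $\bar M$ is therefore uniform on $\mathcal M$.

**Polynomials.** Write $\chi=\det(xI-M)=f_1\cdots f_J$, where the $f_j\in\mathbb Z[x]$ are monic and irreducible, with repetitions allowed. The letter $\phi$ always denotes an irreducible polynomial over $\mathbb F_2$, and $e_\phi$ is its multiplicity in $\bar\chi$. We call $\phi$ *shared* if it divides $\bar f_j$ for at least two indices $j$. Define

$$g=\prod_{\phi\text{ shared}}\phi^{e_\phi},\qquad h=\bar\chi/g,\qquad R=\ker g(\bar M).$$

The space $R$ is invariant under $\bar M$. Since $g$ and $h$ are coprime, $\dim R=\deg g$.

## B Proof of Proposition 1

Call a graph $G'$ on $[n]$ a *mate* of $G$ if $s^n_v(G')=s^n_v(G)$ for all $v$. After relabeling $G'$ by $\pi$, it suffices to show that almost every graph is its own only mate.

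### B.1 A mate differs only within $R$

**Lemma 1.** *If $G'$ is a mate of $G$, then each node has the same degree in both graphs, and every row of $\bar M+\bar M'$ lies in $R$.*

*Proof of Lemma 1:* The degree of $v$ is $(A^2)_{vv}=L_{vv}$, which gives the first claim.

The traces of $M^k$ and $M'^k$ agree for $k\le n$, so both matrices have characteristic polynomial $\chi$ by Newton's identities. By the Cayley–Hamilton theorem, the diagonals of all their powers agree. Let $a=\operatorname{adj}(xI-M)$ and $a'=\operatorname{adj}(xI-M')$. These are symmetric matrices over $\mathbb Z[x]$. Since

$$a=\chi(x)\sum_{k\ge0}M^kx^{-k-1}, \tag{2}$$

we have $a_{vv}=a'_{vv}$ for all $v$.

For $u\ne v$, Jacobi's identity expresses $a_{uu}a_{vv}-a_{uv}^2$ as $\chi$ times a minor of $xI-M$. Hence

$$a_{uv}^2\equiv a_{uu}a_{vv}\equiv (a'_{uv})^2 \pmod{\chi}. \tag{3}$$

Let $\phi$ divide $h$. It divides $\bar f_j$ for exactly one $j$, so $\phi^{e_\phi}$ divides this $\bar f_j$. As $f_j$ is prime in $\mathbb Z[x]$, (3) shows that it divides $a_{uv}-a'_{uv}$ or $a_{uv}+a'_{uv}$. In either case $\phi^{e_\phi}$ divides $\bar a_{uv}+\bar a'_{uv}$. Thus $h$ divides every entry of $\bar a+\bar a'$.

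By (2), for $k\ge 0$,

$$\text{the coefficient of }x^{-k-1}\text{ in }\bar a/h\text{ is }\bar M^kg(\bar M). \tag{4}$$

The matrices $\bar a/h$ and $\bar a'/h$ differ by a polynomial matrix. Taking $k=0,1$ gives $g(\bar M)=g(\bar M')$ and $\bar Mg(\bar M)=\bar M'g(\bar M')$. Therefore $(\bar M+\bar M')g(\bar M)=0$. The claim follows because $g(\bar M)$ is symmetric. $\square$

### B.2 Counting invariant subspaces

**Lemma 2.**

1. *If the $m$ columns of $X$ are independent modulo $U_0$, then $\mathbb P(\bar MX=Z)\le2^{-\nu(m)}$ for every $Z$.*
2. *There are at most $2^{\nu(m)}$ $m$-frames. At most $2^{\nu(m)+2m-n}$ other matrices $X\in\mathbb F_2^{n\times m}$ have rank $m$ and satisfy $X^\top X=0$.*
3. *For fixed $y\notin U_0$, the probability that $y$ lies in an $\bar M$-invariant subspace of dimension at most $r$ is at most $2^{(r+2)^2-n}$.*

*Proof of Lemma 2:* (1) Consider the kernel of the linear map $N\mapsto NX$ on $\mathcal M$. If $M=A$, it is the space of alternating forms on a space of dimension $n-m$. If $M=L$, it is the space of symmetric forms on a space of dimension $n-m-1$. Both have dimension $\binom{n-m}2$, so the map has rank $\binom n2-\binom{n-m}2=\nu(m)$.

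(2) Column $j$ of a frame is orthogonal to $\mathbf 1$ and to the earlier columns. These $j$ vectors are independent, which leaves at most $2^{n-j}$ choices. Multiplying over $j$ gives the first bound.

Any other $X$ in the statement satisfies $Xc=\mathbf 1$ for some $c\neq0$. Deleting the first column $j$ with $c_j=1$ leaves an $(m-1)$-frame, which together with $c$ determines $X$. There are thus at most $2^{m+\nu(m-1)}=2^{\nu(m)+2m-n}$ such matrices.

(3) Let $m\ge1$ be the least integer such that $\bar M^my$ lies in the span of $U_0$ and $y,\dots,\bar M^{m-1}y$. On the event in question, $m\le r$. There are at most $2^{(m-1)n}$ possibilities for $X=(y,\dots,\bar M^{m-1}y)$, and then at most $2^{m+1}$ for $\bar MX$. By part 1, the probability is at most

$$\sum_{m=1}^r2^{(m+1)(m+2)/2-n}\le2^{(r+2)^2-n}.\qquad\square$$

**Lemma 3.** *For each fixed $\phi$, we have $\sup_n\mathbb P(e_\phi>s)\to0$ as $s\to\infty$.*

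*Proof of Lemma 3:* Let $d=\deg\phi$, and let $k_\phi$ be the multiplicity of $\phi$ in the minimal polynomial of $\bar M$. Then

$$d\,e_\phi=\dim\ker\phi(\bar M)^{k_\phi}\le k_\phi\dim\ker\phi(\bar M).$$

Lemma 2(3) gives $\mathbb E|\ker\phi(\bar M)|\le2+2^{(d+2)^2}$. It therefore suffices to prove that $\mathbb P(k_\phi\ge2k)\le2^{2-kd}$ for every $k\ge1$.

Suppose that $k_\phi\ge2k$. Choose a vector $z$ with minimal polynomial $\phi^{2k}$, and let $W$ be the invariant subspace generated by $\phi(\bar M)^kz$. It has dimension $m=kd$. It is isotropic because $\bar M$ is symmetric and $\phi(\bar M)^{2k}z=0$.

The space $W$ has $2^m(1-2^{-d})\ge2^{m-1}$ generators $y$. Each gives a different matrix $X=(y,\dots,\bar M^{m-1}y)$ of rank $m$ with $X^\top X=0$ and $\bar MX=XC$, where $C$ is the companion matrix of $\phi^k$.

We bound the expected number of such $X$ using Lemma 2. Frames contribute at most 1. The other matrices also contribute at most 1:

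- If $M=A$, their contribution is at most $2^{2m-n}$, and $m\le n/2$.
- If $M=L$, the column span contains the kernel vector $\mathbf 1$. Hence $\phi=x$ and the last column is $\mathbf 1$. The first $m-1$ columns form a frame, whose image under $\bar M$ is prescribed by the frame itself.

The expected number is at most 2, and Markov's inequality gives the bound. $\square$

### B.3 Factors of large degree are rarely shared

**Lemma 4.** *If $\phi$ has degree $d$ with $2\le d\le n/2$, then*

$$\mathbb P(\phi\text{ is shared})=O\big(2^{-d}\,(2^{-d/4}+2^{d-n/2})\big).$$

*Proof of Lemma 4:*

**Step 1: a shared factor has many witnesses.** Lift $\phi$ to a monic integer polynomial $\tilde\phi$, and let $\mathcal O=\mathbb Z[x]/(4,\tilde\phi)$. This ring has only the ideals $0$, $2\mathcal O$ and $\mathcal O$. Its residue field $\mathbb F=\mathcal O/2\mathcal O$ has $2^d$ elements. Let $\alpha\in\mathcal O$ be the class of $x$.

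For $w\in\mathbb F^n$ with a lift $\tilde w\in\mathcal O^n$, put

$$\Theta(w)=\tilde w^\top(\alpha I-M)\tilde w.$$

This does not depend on the lift, since $M$ is symmetric and $4=0$. Call $w$ a *witness* if $w\ne0$, $\bar Mw=\bar\alpha w$ and $\Theta(w)=0$.

Suppose that $\phi$ is shared. Then two of the values $f_j(\alpha)$ lie in $2\mathcal O$, so $\det(\alpha I-M)=\chi(\alpha)=0$. The Smith normal form of $\alpha I-M$ over $\mathcal O$ has diagonal entries in $\{1,2,0\}$, and there are two cases.

- If one entry is 0, then $(\alpha I-M)\tilde w=0$ for some $\tilde w\notin2\mathcal O^n$. Its reduction is a witness.
- Otherwise, at least two entries equal 2, and the $\bar\alpha$-eigenspace of $\bar M$ has at least $2^{2d}$ elements. On this eigenspace $\Theta$ takes values in $2\mathcal O$, which has $2^d$ elements. It is also additive there, because the cross term $2\tilde w^\top(\alpha I-M)\tilde w'$ vanishes. Its kernel thus contains a witness.

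Nonzero multiples of a witness are witnesses. Hence

$$\mathbb P(\phi\text{ is shared})\le\frac{\mathbb E[\text{number of witnesses}]}{2^d-1}. \tag{5}$$

**Step 2: a witness prescribes $d$ parities.** Write $w=\sum_{j=1}^d\bar\alpha^{j-1}x_j$ with $x_j\in\mathbb F_2^n$. Let $X=(x_1,\dots,x_d)$, and let $W$ be its column span. The equation $\bar Mw=\bar\alpha w$ reads $\bar MX=XC$, for a matrix $C$ that depends only on $\phi$.

Suppose that this equation holds and $w\ne0$. Then $W$ is a nonzero invariant subspace annihilated by $\phi(\bar M)$, so $\dim W=d$.

We claim that $W$ is isotropic. Over $\mathbb F$, it is spanned by the $d$ Galois conjugates of $w$. These have distinct eigenvalues and hence are mutually orthogonal. It remains to check that $w\cdot w=0$, for which we use $\bar\alpha\ne0$.

- If $M=A$, then $\bar\alpha\,(w\cdot w)=w^\top\bar Mw=0$, since $\bar M$ is alternating.
- If $M=L$, then $\bar\alpha\,(\mathbf 1\cdot w)=\mathbf 1^\top\bar Mw=0$, and $w\cdot w=(\mathbf 1\cdot w)^2$.

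If $M=L$, then $\phi(\bar M)\mathbf 1=\phi(0)\mathbf 1\ne0$, so $\mathbf 1\notin W$ and $X$ is a frame. If $M=A$, Lemma 2 shows that the matrices $X$ that are not frames contribute at most $2^{2d-n}$ to the expectation in (5).

Now fix a frame $X$ for which the event $\mathcal E_X=\{\bar MX=XC\}$ is possible, and condition on this event. View the elements of $W$ as integer vectors with entries 0 and 1. As $W$ is invariant and isotropic, $t^\top Mt'$ is even for all $t,t'\in W$. Define

$$b(t)=\tfrac12\,t^\top Mt \bmod 2\qquad(t\in W).$$

For integer vectors $t$, the value of $t^\top Mt$ modulo 4 depends only on $t$ modulo 2. It follows that $b$ is linear on $W$.

With $\tilde w=\sum_j\alpha^{j-1}x_j$, the cross terms in $\tilde w^\top M\tilde w$ vanish in $\mathcal O$. The equation $\Theta(w)=0$ therefore becomes

$$2\sum_{j=1}^db(x_j)\,\alpha^{2(j-1)}=\alpha\,\tilde w^\top\tilde w.$$

The right side depends only on $X$. The elements $\bar\alpha^{2(j-1)}$ form a basis of $\mathbb F$ over $\mathbb F_2$, because $\bar\alpha^2$ is conjugate to $\bar\alpha$. So at most one linear function $b$ makes $w$ a witness. By Fourier inversion on $W$,

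$$\mathbb P(w\text{ is a witness}\mid\mathcal E_X)\le2^{-d}\sum_{t\in W}|\beta(t)|,\qquad\beta(t):=\mathbb E\big[(-1)^{b(t)}\mid\mathcal E_X\big]. \tag{6}$$

**Step 3: bounding the bias.** Call $t\in W$ *active* if $(t\circ y)\cdot y'=1$ for some $y,y'\in W$. We claim that every active $t$ satisfies

$$|\beta(t)|\le2^{d+1-n/2}. \tag{7}$$

Fix such $y$ and $y'$. Given $\mathcal E_X$, the matrix $\bar M$ is uniform on a coset of $\mathcal N=\{N\in\mathcal M:NX=0\}$.

*Case $M=A$.* Here $b(t)$ is the parity of the number of edges inside the support of $t$. The matrix $yy'^\top+y'y^\top$ lies in $\mathcal N$, and adding it to $\bar M$ changes this parity by

$$(t\cdot y)(t\cdot y')+(t\circ y)\cdot y'=1.$$

Hence $\beta(t)=0$.

*Case $M=L$.* Let $\Gamma$ be the set of pairs $uv$ with $t_u=1$ and $t_v=0$. Then $c=t^\top Lt$ is the number of edges in $\Gamma$. Since $c$ is even, $c/2\equiv\binom c2\pmod 2$. Thus $b(t)=Q(\bar M)$, where

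$$Q(N)=\sum_{\{e,e'\}\subseteq\Gamma,\ e\neq e'}N_eN_{e'}.$$

Put $\langle N',N\rangle=\sum_{e\in\Gamma}N'_eN_e$. For $N\in\mathcal N$ we have $\sum_{e\in\Gamma}N_e=t^\top N(\mathbf 1+t)=0$, and so

$$Q(\bar M+N)=Q(\bar M)+Q(N)+\langle\bar M,N\rangle.$$

Take $N$ uniform on $\mathcal N$ and independent of $\bar M$. Then $\bar M$ and $\bar M+N$ are independent and uniform on the coset. Averaging over $\bar M$ first gives

$$\beta(t)^2=\mathbb E\,(-1)^{Q(N)+\langle\bar M,N\rangle}\le\mathbb P\big(\langle N',N\rangle=0\text{ for all }N'\in\mathcal N\big). \tag{8}$$

Let $U=W+\{0,\mathbf 1\}$ and $z=t\circ y$. We have $z\notin U$, since $z\cdot y'=1$ while $y'\in U^\perp$. For every $p\in U^\perp$, the matrix $N'=yp^\top+py^\top$ lies in $\mathcal N$. Using $Ny=0$ and the symmetry of $N$,

$$\langle N',N\rangle=z^\top N(p+t\circ p)+(t\circ p)^\top N(y+z)=z^\top Np.$$

The event in (8) therefore implies that $Nz\in U$.

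The matrix $N$ is a uniform symmetric form on $\mathbb F_2^n/U$, and $z$ is nonzero in this quotient. So $Nz$ is uniform on $U^\perp$. Hence $\beta(t)^2\le|U|/|U^\perp|=2^{2d+2-n}$, which proves (7).

**Step 4: most vectors are active.** If $d$-frames exist, let $X$ be a uniformly random one. We show that $x_1$ is inactive with probability $O(2^{-d/4})$.

Let $V_j$ be the span of $\mathbf 1,x_1,\dots,x_j$. The possible values of $x_j$ form the set $V_{j-1}^\perp\setminus V_{j-1}$, whose size depends only on $j$ and $n$. So $x_j$ is uniform on this set, given the earlier columns. For $j\le k:=\min(d,\lfloor n/4\rfloor)$, the set has at least $2^{n-j}-2^j\ge\frac34\,2^{n-j}$ elements.

Let $z=x_1\circ x_2$. If $z\in V_2$, then one of the four possible rows is missing from the $n\times2$ matrix $(x_1,x_2)$, since the product of two bits is not an affine function of them. This has probability at most $4\cdot3^n/2^{2n-4}$.

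Next let $3\le j\le k$, and condition on earlier columns for which $z\notin V_{j-1}$. The functional $p\mapsto z\cdot p$ is nonzero on $V_{j-1}^\perp$, so $z\cdot x_j=0$ has conditional probability at most $2/3$. Moreover, $z\in V_j$ requires $x_j\in z+V_{j-1}$, which has conditional probability at most $2^{1-n/2}$.

If $x_1$ is inactive, then $z\cdot x_j=0$ for all $j$. Since $d\le n/2$,

$$\mathbb P(x_1\text{ is inactive})\le64(3/4)^n+n\,2^{1-n/2}+(2/3)^{k-2}=O(2^{-d/4}).$$

The set of frames is invariant under right multiplication by invertible matrices. The same bound therefore holds for $Xc$, for each fixed $c\ne0$. Including the zero vector, the expected fraction of inactive elements of $W$ is $O(2^{-d/4})$.

**Step 5: summing over frames.** By Lemma 2, there are at most $2^{\nu(d)}$ frames, and each has $\mathbb P(\mathcal E_X)\le2^{-\nu(d)}$. By (6) and (7), the conditional probability of a witness is at most $2^{d+1-n/2}$ plus the fraction of inactive elements of $W$. With Step 4, and with the contribution of non-frames from Step 2, we obtain

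$$\mathbb E[\text{number of witnesses}]\le O(2^{-d/4})+2^{d+1-n/2}+2^{2d-n}.$$

The last term is at most $2^{d-n/2}$, and the lemma follows from (5). $\square$

### B.4 Excluding the remaining mates

From now on, $r=\lfloor\sqrt{\log_2n}\rfloor$.

**Lemma 5.** *For almost all graphs, $\dim R\le r$, and every nonzero vector of $R$ has more than $n/4$ nonzero entries.*

*Proof of Lemma 5:* If $\phi$ is shared, then $\phi^2$ divides $\bar\chi$, so $\deg\phi\le n/2$. There are at most $2^d/d$ irreducible polynomials of degree $d$. Fix $d_0\ge1$. By Lemma 4, the probability that some $\phi$ of degree greater than $d_0$ is shared is

$$O\Big(\sum_{d_0<d\le n/2}\frac{2^{-d/4}+2^{d-n/2}}d\Big)=O\big(2^{-d_0/4}+1/n\big).$$

Only finitely many $\phi$ have degree at most $d_0$. By Lemma 3, the probability that they contribute more than $r$ to $\deg g$ tends to 0. Hence $\limsup_n\mathbb P(\deg g>r)=O(2^{-d_0/4})$. Since $d_0$ is arbitrary, the first claim follows.

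At most $2^{0.82n}$ vectors have between 1 and $n/4$ nonzero entries, and none of them lies in $U_0$. By Lemma 2(3), the probability that one of them lies in an invariant subspace of dimension at most $r$ is at most $2^{(r+2)^2-0.18n}=o(1)$. This gives the second claim. $\square$

**Lemma 6.** *Let $\mathcal H$ be the set of graphs on $[n]$ that have at least one edge, an adjacency matrix of rank at most $r$ over $\mathbb F_2$, and all nonzero degrees greater than $n/4$. For almost all $G$, there is no $H\in\mathcal H$ such that every node has the same degree in $G$ and in the symmetric difference $G\triangle H$.*

*Proof of Lemma 6:* A matrix of rank at most $r$ is the product of an $n\times r$ and an $r\times n$ matrix, so $|\mathcal H|\le2^{2rn}$.

Fix $H\in\mathcal H$. It has more than $n/4$ non-isolated nodes. Choose a set $S$ of $\lfloor n/8\rfloor$ of them. For $v\in S$, let $F_v$ be the set of edges of $H$ that join $v$ to a node outside $S$. These sets are disjoint, and each has at least $n/8$ elements.

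Condition on the edge indicators of $G$ outside $\bigcup_vF_v$. The degree of $v\in S$ is preserved only if $G$ contains a prescribed number of the pairs in $F_v$. These events are independent, and each has probability at most $|F_v|^{-1/2}$. A union bound over $H$ gives a total probability of at most

$$2^{2rn}\,(n/8)^{-\lfloor n/8\rfloor/2}.$$

This tends to 0 because $r=o(\log n)$. $\square$

To finish, let $G$ satisfy the conclusions of Lemmas 5 and 6, and suppose that it has a mate $G'\ne G$. By Lemma 1, the degrees agree. Thus $\bar M+\bar M'$ has zero diagonal and is the adjacency matrix of $H=G\triangle G'$. Its rows lie in $R$, again by Lemma 1, so Lemma 5 gives $H\in\mathcal H$. This contradicts Lemma 6 and proves Proposition 1. $\square$

## C Proofs of Corollaries 1 and 2

*Proof of Corollary 1:* The Lindemann–Weierstrass theorem states that the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Baker, 1975, Theorem 1.4). In (1), all the numbers $\tau\lambda$ and $(P_\lambda)_{vv}$ are algebraic.

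Hence $(e^{\tau M})_{vv}=(e^{\tau M'})_{v'v'}$ implies that $(P_\lambda)_{vv}=(P'_\lambda)_{v'v'}$ for every $\lambda$, where the projection is zero if $\lambda$ is not an eigenvalue. By (1), $s^n_v(G)=s^n_{v'}(G')$, and Proposition 1 applies. $\square$

*Proof of Corollary 2:* Let $\mathcal K_n$ be the set of graphs with the property in Proposition 1. Only finitely many node encodings occur on $n$ nodes, and a ReLU network can interpolate any function on a finite set. Choose $\psi$ to map these encodings to distinct standard basis vectors. Then $\sum_u\psi(s^n_u)$ determines the multiset of encodings, and hence determines $G\in\mathcal K_n$ up to isomorphism.

Suppose that, in addition, two roots have equal encodings. We can then choose a bijection that preserves the encodings and matches the roots. By Proposition 1, it is an isomorphism of rooted graphs.

In both cases, the target on $\mathcal K_n$ is a function of the input of $\rho$, and we choose $\rho$ to interpolate it. $\square$

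## D Proof of Proposition 2

We use the fact that univariate polynomials can be factored in deterministic polynomial time over $\mathbb F_2$ (Berlekamp's algorithm), over $\mathbb Q$ (Lenstra et al., 1982), and over a number field given by a defining polynomial (Landau, 1985). The algorithm is as follows.

1. Compute $\chi$ from the traces, and the polynomials $a_{vv}$ from (2). Factor $\chi$ and the $\bar f_j$ to find $g$ and $h$. Stop if $\deg g>r$.
2. For each $j$ and each $u\ne v$, compute a square root of $a_{uu}a_{vv}$ in the field $\mathbb Q[x]/(f_j)$. By (3), it equals $\pm a_{uv}$ modulo $f_j$. Its representative of least degree has integer coefficients, since $f_j$ is monic. Reducing modulo 2 gives $\bar a_{uv}$ modulo $\bar f_j$.
3. Each factor $\phi^{e_\phi}$ of $h$ divides some $\bar f_j$. Use the Chinese remainder theorem to obtain $\bar a$ modulo $h$. This determines the coefficients of the negative powers of $x$ in $\bar a/h$, and so gives $g(\bar M)$ and $\bar Mg(\bar M)$ by (4).
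4. Solve the linear system $Ng(\bar M)=\bar Mg(\bar M)$ for $N\in\mathcal M$. For each solution, compute the encodings of the corresponding graph, and return the graph if they match the input.

Two solutions in Step 4 differ by a symmetric matrix with rows in $R$. There are therefore at most $2^{r(r+1)/2}\le n$ solutions, and the running time is polynomial.

For almost all graphs, the algorithm passes Step 1 by Lemma 5. The matrix $\bar M$ is then among the solutions, and no other solution matches the input, by Proposition 1. $\square$

## E Proof of Proposition 3

For both choices of $M$, the entry $(M^k)_{vv}$ is an integer between 0 and $n^k$. For $L$, this holds because its eigenvalues lie in $[0,n]$. The lists $(s^K_1,\dots,s^K_n)$ therefore divide the $2^{\binom n2}$ graphs on $[n]$ into at most

$$(n+1)^{nK(K+1)/2}\le2^{(1-\epsilon+o(1))n^2/2}$$

classes. The classes with fewer than $2^{\epsilon n^2/4}$ members contain a fraction at most $2^{-\epsilon n^2/4+o(n^2)}$ of all graphs. For large $n$, every other class contains at least $2^{\epsilon n^2/4}/n!\ge2^{\epsilon n^2/5}$ pairwise non-isomorphic graphs. $\square$
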